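# SHORTEST FRACTIONS AND THE ENTROPY OF A UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

Let $V_k$ be the smallest volume of a convex set containing $k$ out of $n$ independent observations from a density $f$ on $\mathbb R^d$. For $d=1$ this is the length of the shortest $k/n$-fraction of the sample. We estimate the entropy of $f$ from the slopes of the greatest convex minorant of $k\mapsto V_k$. Assume only that $f$ has convex level sets and that $\log f(X)$ has finite variance. For $d\le2$ the estimator is then asymptotically normal and efficient. For $d\ge3$ its error is at most of order $n^{-2/(d+1)}$ up to logarithmic factors, and this exponent is minimax. For $d\ge4$ no estimator is $n^{1/2}$-consistent at every such density. The results extend to level sets that are unions of a bounded number of convex sets. For ellipsoidal level sets, minimum volume ellipsoids give efficiency in every dimension.

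*Key words and phrases.* Shorth, empirical concentration function, minimum volume sets, excess mass, entropy estimation, asymptotic efficiency.

**1. Introduction.** Grübel (1988) proved that the length $\hat H_n(\alpha)$ of the shortest $\alpha$-fraction of a sample is asymptotically normal at rate $n^{-1/2}$, as a process in $\alpha$. His density is symmetric and unimodal, with nonvanishing derivative in the relevant range, and $\alpha$ stays away from 0 and 1. Einmahl and Mason (1992) extended the result to minimum volume sets. In the parametric scale families that Grübel considered a single length is inefficient, and he suggested combining several. This raises the question of what the whole collection of lengths estimates efficiently when there is no parametric model.

For a unimodal density $f$ the population length $H$ satisfies

$$\int_0^1\log H'(\alpha)\,d\alpha=-\int f\log f .$$

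Thus the geometric mean of $H'$, a scale parameter, is the exponential of the entropy. We replace $H$ by the greatest convex minorant of $\hat H_n$, discard a fixed number of slopes, and use the same construction with volumes of convex sets in $\mathbb R^d$. No bandwidth or other smoothing parameter is involved.

On the line and in the plane this estimator is asymptotically efficient at *every* density with convex level sets and $\operatorname{Var}\log f(X)<\infty$. The density may be discontinuous, have flat parts, be unbounded and have no moments. The variance condition is the weakest possible: if the entropy is finite but this variance is not, no regular estimator exists. In higher dimensions the estimator attains the minimax rate up to logarithms, and from dimension four on this rate is slower than $n^{-1/2}$.

Efficient entropy estimation has mostly rested on smoothness. Beirlant, Dudewicz, Györfi and van der Meulen (1997) survey the earlier work, including the spacing estimator of Vasicek (1976). Berrett, Samworth and Yuan (2019) obtain efficiency in any dimension with weighted nearest neighbours, under moment conditions and bounds on the derivatives of $f$ relative to $f$. Han, Jiao, Weissman and Wu (2020) show that over Lipschitz balls of smoothness $s\le2$ on a cube the rate $n^{-1/2}$ requires $s\ge d$, so two derivatives are needed in the plane.

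The closest results under shape constraints are those of Jankowski (2014) and Mukherjee and Sen (2019). They concern the Grenander estimator of a monotone density on the half-line, so the mode is known. The first paper includes the entropy under boundedness assumptions. The second proves efficiency for smooth integrands without smoothness of $f$.

A limit theorem for $\hat H_n$ gives no control of its slopes or of the ends of the interval $(0,1)$. We work instead with its Legendre transform, the excess mass of Hartigan (1987) and Müller and Sawitzki (1991); see Polonik (1998) for this duality. The analysis of the excess mass at a fixed level usually assumes that $f$ is not flat there [Polonik (1995)]. Our first observation is that no such assumption is needed after integration over the levels (Proposition 9). The second is that the error splits into contributions from shells on which $f$ varies by a bounded factor (Proposition 6). This deals with poles and heavy tails.

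The estimator and the theorems are given in Section 2, the proofs in Section 3. Section 4 contains some consequences and an open case.

**2. Notation and the results.** Let $X,X_1,X_2,\dots$ be independent with law $P$ and density $f$ on $\mathbb R^d$. Write $|A|$ for Lebesgue measure and $N(A)=\#\{i\le n:X_i\in A\}$. We treat two classes $\mathscr K$ of sets together, each with an exponent $a$:

(C) $\mathscr K$ consists of all compact convex sets, and $a=(d-1)/2$.

(E) $\mathscr K$ consists of all solid ellipsoids, including degenerate ones, and $a=0$.

Put

$$\gamma=\min\Big\{\frac2{3+a},\ \frac1{1+a}\Big\}.$$

In case (C), $\gamma$ equals $2/3$ for $d=1$, $4/7$ for $d=2$ and $2/(d+1)$ for $d\ge3$. In case (E), $\gamma=2/3$.

Let $\mathscr C_m$ be the class of unions of at most $m$ members of $\mathscr K$, including the empty set. Let $\mathscr F_m$ be the set of densities such that

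$$\text{for every }t>0,\ \{f\ge t\}\text{ differs from a member of }\mathscr C_m\text{ by a null set.}\tag{1}$$

In case (C), $\mathscr F_1$ contains all densities with convex level sets; we call these unimodal. For $d=1$, $\mathscr F_m$ contains all piecewise monotone densities with at most $m$ modes. In case (E) the ellipsoids at different levels need not share a centre or a shape.

Put $Y(x)=-\log f(x)$ and $Y_i=Y(X_i)$, and write $Y$ also for $Y(X)$. The entropy is $h=h(f)=EY$, and $\sigma^2=\operatorname{Var}Y$. Let $F$ be the distribution function of $Y$. Let $F_n$, $\bar Y_n$ and $R_n=Y_{\max}-Y_{\min}$ be the empirical distribution function, the mean and the range of the unobservable variables $Y_1,\dots,Y_n$.

Define

$$V_k=\min\{|C|:C\in\mathscr C_m,\ N(C)\ge k\},\qquad 0\le k\le n.$$

For $d=m=1$ we have $V_k=\hat H_n(k/n)$. Let $\tilde V$ be the greatest convex minorant of $k\mapsto V_k$, and let $s_k=\tilde V_k-\tilde V_{k-1}$, so that $0\le s_1\le\dots\le s_n$. With $q=m(d+1)$ and $n>q$, put

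$$\hat Y_k=\log(ns_k),\qquad \hat h_n=\frac1{n-q}\sum_{k>q}\hat Y_k,\qquad \hat\sigma_n^2=\frac1{n-q}\sum_{k>q}(\hat Y_k-\hat h_n)^2 .\tag{2}$$

Almost surely $V_k>0$ for $k>md$, so these sums are finite. A nonsingular affine map $x\mapsto Ax+b$ adds $\log|\det A|$ to $h$, to each $Y_i$ and to each $\hat Y_k$.

The excess mass on a logarithmic scale, and its estimator, are

$$W(y)=\int(f-e^{-y})_+\,dx=E(1-e^{Y-y})_+,\qquad \hat W_n(y)=\frac1{n-q}\sum_{k>q}(1-e^{\hat Y_k-y})_+ .$$

Our first theorem bounds

$$\Delta_n=\int_{-\infty}^\infty\big|(\hat W_n-W)-(F_n-F)\big|\,dy .$$

Throughout, $c$ denotes positive constants that depend only on $d$.

THEOREM 1. *Let $f\in\mathscr F_m$, $\sigma^2<\infty$ and $n>q$. Then for all $x>0$,*

$$P\Big(\Delta_n>\frac{2qR_n}n+x\Big)\le\frac cn+\frac{c\,m^{2+2a}(1+\sigma^2)(\log n)^4}{x\,n^{\gamma}} .\tag{3}$$

*For every $g:\mathbb R\to\mathbb R$ whose derivative is bounded and Lipschitz,*

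$$\Big|\frac1{n-q}\sum_{k>q}g(\hat Y_k)-\frac1n\sum_{i=1}^n(g-g')(Y_i)-Eg'(Y)\Big|\le\operatorname{Lip}(g-g')\,\Delta_n .\tag{4}$$

*In particular, $|\hat h_n-\bar Y_n|\le\Delta_n$.*

Consider the families $f_\theta\propto fe^{\theta v}$, with $v$ bounded, that lie in $\mathscr F_m$ for small $|\theta|$. Call an estimator $T_n$ *regular* at $f$ if $n^{1/2}(T_n-h(f_{\theta_n}))$ has one and the same limit law under $f_{\theta_n}$, for all these families and all $\theta_n=O(n^{-1/2})$. The next theorem is the main result.

THEOREM 2. *Assume case* (C) *with $d\le2$, or case* (E) *with any $d$.*

(i) *Let $m$ be fixed, $f\in\mathscr F_m$ and $\sigma^2<\infty$. Then*

$$n^{1/2}(\hat h_n-\bar Y_n)\to_P0,\qquad n^{1/2}(\hat h_n-h)\to_{\mathscr D}N(0,\sigma^2),\qquad\hat\sigma_n^2\to_P\sigma^2 .\tag{5}$$

*The first convergence is uniform over every subset of $\mathscr F_m$ on which $(Y-h)^2$ is uniformly integrable, and $\hat h_n$ is regular at $f$.*

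(ii) *Let $f\in\mathscr F_m$ and $E|Y|<\infty$. If $\sigma^2<\infty$, the limit law of every estimator that is regular at $f$ has $N(0,\sigma^2)$ as a convolution factor. If $\sigma^2=\infty$, no estimator is regular at $f$.*

(iii) *If* (2) *is computed with $m=\lceil\log n\rceil$, then* (5) *holds for every $f\in\bigcup_m\mathscr F_m$ with $E|Y|^p<\infty$ for some $p>2$.*

For example, part (i) applies to the density on the line proportional to $|x|^{-1}(4+|\log|x||)^{-4}$. This density has no moment of positive order and belongs to no $L^p$ with $p>1$. By part (iii), the number of modes need not be known if slightly more than two moments of $Y$ exist.

Now consider case (C) with $d\ge3$. Since $ER_n\le2\sigma n^{1/2}$, Theorem 1 gives, for fixed $m$,

$$\hat h_n-h=O_P\big(n^{-2/(d+1)}(\log n)^4\big),\tag{6}$$

uniformly over $f\in\mathscr F_m$ with bounded $\sigma^2$. For $d=3$ the exponent is the parametric one and cannot be improved. The last theorem shows that it cannot be improved for $d\ge4$ either.

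Let $\mathscr Q$ be the set of unimodal densities that vanish outside the unit ball $B_d$ and are bounded by $2/|B_d|$. On $\mathscr Q$ we have $Y-\log|B_d|\ge-\log2$ and $P(Y-\log|B_d|>y)\le e^{-y}$. Hence $(Y-h)^2$ is uniformly integrable on $\mathscr Q$.

THEOREM 3. *Let $d\ge4$ and let $T_n$ be any sequence of estimators. Then*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr Q}P_f\big(|T_n-h(f)|\ge c\,n^{-2/(d+1)}(\log n)^{-2}\big)\ge\tfrac12 .$$

*For every $\rho>2/(d+1)$, in particular for $\rho=1/2$, there is a fixed $f\in\mathscr Q$ under which $n^\rho(T_n-h(f))$ is not bounded in probability.*

**3. Proofs.**

3.1. We first express the slopes through a maximization over sets. Put

$$C_y=\{f\ge e^{-y}\},\qquad u(y)=e^{-y}|C_y|=E\big(e^{Y-y};\,Y\le y\big).$$

If $\xi$ is standard exponential and independent of $Y$, then $Y+\xi$ has distribution function $W$ and density $u$. Also $W=F-u$, so

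$$\Delta_n=\int|\hat W_n-F_n+u|\,dy .$$

For fixed $y$, almost surely no observation falls into the null set by which $C_y$ differs from its representative in $\mathscr C_m$. By Fubini's theorem this holds almost surely for all integers $y$ and almost all real $y$ simultaneously. We may therefore treat $C_y$ as a member of $\mathscr C_m$.

LEMMA 4. *Let $M(y)=\max\{N(C)-ne^{-y}|C|:C\in\mathscr C_m\}$. Then $|n\hat W_n(y)-M(y)|\le q$ for all $y$.*

PROOF. With $\tau=ne^{-y}$ we have $M(y)=\max_k(k-\tau V_k)$. The affine function $k\mapsto(k-M(y))/\tau$ lies below $V$, hence below $\tilde V$. Since also $\tilde V\le V$,

$$M(y)=\max_k(k-\tau\tilde V_k)=\sum_{k=1}^n(1-\tau s_k)_+ .$$

Thus $n\hat W_n(y)-M(y)=q\hat W_n(y)-\sum_{k\le q}(1-\tau s_k)_+$, which lies in $[-q,q]$. □

3.2. Next we show that a convex set of small volume contains few observations of low density. Put $\ell=(d+3)\log n$. Let $\Omega_n$ be the event that every index set $J\subset\{1,\dots,n\}$ of size $d+2$ satisfies

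$$|\operatorname{conv}\{X_i:i\in J\}|>\exp\Big(\min_{i\in J}Y_i-\ell\Big).$$

LEMMA 5. *We have $P(\Omega_n)\ge1-c/n$. Almost surely on $\Omega_n$,*

$$Y_{\min}-2\ell\le\hat Y_k\le Y_{\max}+\ell\qquad\text{for all }k>q.\tag{7}$$

PROOF. Suppose that the inequality fails for $J$. Among the simplices spanned by $d+1$ of these points let $\Sigma$ have the largest volume, and let $X_i$ be the remaining point. Then $f(X_i)|\Sigma|\le e^{-\ell}$.

The barycentric coordinates of $X_i$ with respect to $\Sigma$ are signed ratios of volumes, so they lie in $[-1,1]$. The set of points with this property has volume at most $2^dd!\,|\Sigma|$. For a fixed choice of $i$ and of the other $d+1$ indices, conditioning on the latter observations shows that the two properties together have probability at most $2^dd!\,e^{-\ell}$. There are at most $n^{d+2}$ choices, which proves the first assertion.

If a member of $\mathscr C_m$ contains more than $q$ observations, one of its $m$ convex parts contains at least $d+2$. On $\Omega_n$ we therefore have $V_k\ge v:=e^{Y_{\min}-\ell}$ for $k>q$. Hence $\tilde V_k\ge v(k-q)_+/n$, and

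$$ns_{q+1}\ge\tilde V_{q+1}\ge v/n .$$

This gives the lower bound in (7). With $j=\lceil Y_{\max}\rceil$ we have $s_n\le V_n\le|C_j|\le e^j$, which gives the upper bound. □

For $j\in\mathbb Z$ define the shell $S_j=C_j\setminus C_{j-1}$, and put

$$\lambda_j=nu(j),\qquad\mu_j(A)=nP(A\cap S_j),\qquad\nu_j(A)=N(A\cap S_j)-\mu_j(A).$$

We ignore indices with $|C_j|=0$. We have $\lambda_j\le n$, and $f<e^{1-j}$ on $S_j$ gives

$$\mu_j(A)\le e\lambda_j\,|A\cap C_j|/|C_j| .\tag{8}$$

Define

$$D_j(y)=\sup_{C\in\mathscr C_m}\Big\{N(S_j\cap C)-N(S_j\cap C_y)-ne^{-y}\big(|S_j\cap C|-|S_j\cap C_y|\big)\Big\}.$$

The choice $C=C_y$ shows that $D_j(y)\ge0$. Since $f\ge e^{-y}$ exactly on $C_y$,

$$D_j(y)=\sup_{C\in\mathscr C_m}\Big\{\nu_j(C)-\nu_j(C_y)-\int_{C\triangle C_y}\big|1-e^{Y(x)-y}\big|\,\mu_j(dx)\Big\}.\tag{9}$$

We shall bound these suprema by explicit functions that are jointly measurable in $y$ and the sample. Integrals and expectations of the suprema may be read as referring to these majorants.

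PROPOSITION 6. *There is a random variable $\zeta\ge0$ with $E\zeta\le4$ such that, almost surely on $\Omega_n$,*

$$n\Delta_n\le2q(R_n+4\ell)+\zeta+\sum_j\int_{j-\ell-1}^\infty D_j(y)\,dy .$$

PROOF. Let $I=[Y_{\min}-2\ell,\,Y_{\max}+2\ell]$. By (7), $\hat W_n=F_n=0$ to the left of $I$. To the right of $I$ we have $F_n=1$ and $1-\hat W_n(y)\le e^{Y_{\max}+\ell-y}$. So the complement of $I$ contributes at most

$$\zeta=n\Big(e^{-\ell}+\int_{I^c}u\Big)$$

to $n\Delta_n$. A further copy of $Y$ falls outside $[Y_{\min},Y_{\max}]$ with probability at most $2/(n+1)$, and $P(\xi>2\ell)=e^{-2\ell}$. As $u$ is the density of $Y+\xi$, we obtain $E\zeta\le4$.

On $I$, Lemma 4 gives $n|\hat W_n-F_n+u|\le q+D$, where

$$D(y)=M(y)-\big(N(C_y)-ne^{-y}|C_y|\big)\ge0 .$$

Let $C$ attain $M(y)$. Since $M(y)\ge0$, we have $|C|\le e^y$. On $\Omega_n$, each convex part of $C$ therefore contains at most $d+1$ observations with $Y_i\ge y+\ell$, and $C$ contains at most $q$ of them.

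Split $D(y)$ into the contributions of the shells and of $\{f=0\}$. The latter contribution is nonpositive. Shells with $j\ge y+\ell+1$ do not meet $C_y$, so together they contribute at most $q$. Thus

$$D(y)\le q+\sum_{j<y+\ell+1}D_j(y).$$

Integration over $I$ completes the proof. □

3.3. We now fix a shell and drop the index $j$ from $\lambda,\mu,\nu$. Put

$$\beta=1-\gamma=\max\Big\{\frac{1+a}{3+a},\ \frac a{1+a}\Big\},\qquad A_n=m^{2+2a}\log n .$$

LEMMA 7. *For $1/(2n)\le\varepsilon\le1$ there is a family of at most $\exp(cA_n\varepsilon^{-a})$ Borel sets such that, for each $C\in\mathscr C_m$, some member $U$ satisfies $C\cap C_j\subset U$ and $|U\setminus C|\le\varepsilon|C_j|$.*

PROOF. Let $B\in\mathscr K$ have positive volume and let $0<\delta\le1$. We claim that there are at most $\exp(c\delta^{-a}\log(2/\delta))$ sets such that, for every $K\in\mathscr K$, one of them satisfies $K\cap B\subset U$ and $|U\setminus K|\le\delta|B|$.

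For $d=1$ use a grid. In case (C) with $d\ge2$, affine invariance and John's theorem allow us to assume $B_d\subset B\subset dB_d$. The compact convex subsets of $dB_d$ can be covered by $\exp(c\delta^{-(d-1)/2})$ brackets of Lebesgue measure $\delta$ [Bronshtein (1976); van der Vaart and Wellner (1996), Corollary 2.7.9]. This proves the claim in that case.

In case (E) assume $B=B_d$. Each $K$ is contained in, and differs by a null set from, a set $\{Q\le0\}$, where $Q$ is a quadratic polynomial with $\sup_B|Q|=1$. These polynomials have an $\eta$-net of size at most $(3/\eta)^c$ in the supremum norm on $B$. If $Q_0$ is a net point within $\eta$ of $Q$, take $U=B\cap\{Q_0\le\eta\}$. The sublevel set bound $|B\cap\{|Q|\le2\eta\}|\le c\eta^{1/2}$ [see Carbery and Wright (2001)] proves the claim, with $\eta$ a small multiple of $\delta^2$.

Finally write $C=\bigcup K_l$ and $C_j=\bigcup B_{l'}$, each with at most $m$ parts, omitting null parts of $C_j$. Apply the claim with $\delta=\varepsilon/m^2$ to each $K_l\cap B_{l'}$ and take the union. □

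LEMMA 8. *Let $\lambda\ge1$ and $\kappa=\frac12\lambda^{-1/(3+a)}$. For every fixed Borel set $B$,*

$$E\sup_{C\in\mathscr C_m}\big\{\nu(C)-\nu(B)-\kappa\mu(C\triangle B)\big\}\le cA_n\lambda^\beta\log n .$$

PROOF. We use chaining with brackets. Since $e^z\le1+z+z^2$ for $|z|\le1$, any fixed sets $U,U'$ and any $0<\theta\le1$ satisfy

$$E\exp\big(\theta[\nu(U)-\nu(U')]\big)\le\exp\big(\theta^2\mu(U\triangle U')\big).$$

By Jensen's inequality, a maximum over at most $e^L$ fixed pairs therefore satisfies

$$E\max\big\{\nu(U)-\nu(U')-\theta\mu(U\triangle U')\big\}\le L/\theta .\tag{10}$$

Let $\varepsilon_i=2^{-i}\lambda^{-1/(3+a)}$, and let $r\ge0$ be the first index with $\varepsilon_r\le\lambda^{-1/(1+a)}$. Then $r\le c\log n$ and $\varepsilon_r\ge\frac12\lambda^{-1/(1+a)}\ge1/(2n)$. Let $U_i$ be the set assigned to $C$ by Lemma 7 with $\varepsilon=\varepsilon_i$. By (8),

$$\nu(C)\le\nu(U_r)+e\lambda\varepsilon_r,\qquad\mu(C\triangle B)\ge\mu(U_0\triangle B)-e\lambda\varepsilon_0,\qquad\mu(U_i\triangle U_{i-1})\le3e\lambda\varepsilon_i .$$

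The expression in the lemma is thus at most

$$\big\{\nu(U_0)-\nu(B)-\kappa\mu(U_0\triangle B)\big\}+\sum_{i=1}^r\big\{\nu(U_i)-\nu(U_{i-1})\big\}+e\kappa\lambda\varepsilon_0+e\lambda\varepsilon_r .$$

Apply (10) to the first term with $\theta=\kappa$. Apply it to the $i$th summand with $\theta=\min\{1,(\lambda\varepsilon_i^{1+a})^{-1/2}\}$, noting that $\lambda\varepsilon_i^{1+a}\ge2^{-1-a}$. The expected supremum is at most

$$cA_n\Big(\frac{\varepsilon_0^{-a}}\kappa+\kappa\lambda\varepsilon_0+\sum_{i=1}^r\lambda^{1/2}\varepsilon_i^{(1-a)/2}+\lambda\varepsilon_r\Big).$$

The first two terms are of order $\lambda^{(1+a)/(3+a)}$, and the last is of order $\lambda^{a/(1+a)}$. The summand is monotone in $i$ and has these same two orders at $i=0$ and $i=r$. □

The next step replaces the usual assumption that $f$ is not flat.

PROPOSITION 9. *For every $j$,*

$$E\int_{j-\ell-1}^\infty D_j(y)\,dy\le cA_n(\log n)^2\min\{\lambda_j,\lambda_j^\beta\}.$$

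PROOF. For $y\ge j+\ell$ we have $S_j\subset C_y$, so $D_j(y)\le ne^{-y}|S_j|\le\lambda e^{j-y}$. The integral over this range is at most $\lambda e^{-\ell}\le\min\{\lambda,1\}$. The remaining range has length $2\ell+1$.

By (9), $D_j(y)\le N(S_j)+\mu(S_j)$, and this has expectation at most $2e\lambda$. That settles the case $\lambda<1$.

Let $\lambda\ge1$ and take $\kappa\le1/2$ from Lemma 8. If $|z|\ge2\kappa$, then $|1-e^z|\ge\kappa$. Hence (9) gives

$$D_j(y)\le\sup_C\big\{\nu(C)-\nu(C_y)-\kappa\mu(C\triangle C_y)\big\}+\kappa\,\mu\{x:|Y(x)-y|<2\kappa\}.$$

Lemma 8 bounds the expectation of the first term, uniformly in $y$. The second term may be large at individual levels, but by Fubini's theorem its integral over $\mathbb R$ is

$$4\kappa^2\mu(S_j)\le4e\kappa^2\lambda\le e\lambda^\beta .\qquad\square$$

PROOF OF THEOREM 1. Rescaling the observations leaves $\Delta_n$, $R_n$ and $\sigma^2$ unchanged, so assume $h=0$. Since $u(y)\ge u(j)/e$ on $[j,j+1]$,

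$$\sum_j(1+j^2)\lambda_j\le cn\int(1+y^2)u(y)\,dy\le cn(1+\sigma^2).$$

Thus $\sum_{|j|>n}\lambda_j\le c(1+\sigma^2)/n$. As $\beta/(1-\beta)\ge1/2$, Hölder's inequality gives

$$\sum_{|j|\le n}\lambda_j^\beta\le\Big(\sum_j(1+j^2)\lambda_j\Big)^\beta\Big(\sum_{|j|\le n}(1+j^2)^{-\beta/(1-\beta)}\Big)^{1-\beta}\le c(1+\sigma^2)n^\beta\log n .$$

By Propositions 6 and 9, on $\Omega_n$ the difference $n\Delta_n-2qR_n$ is bounded by a nonnegative variable with mean at most $cm^{2+2a}(1+\sigma^2)n^\beta(\log n)^4$. Markov's inequality and Lemma 5 yield (3).

For (4) put $\psi=g-g'$. Integration by parts gives $E\psi(z+\xi)=g(z)$ for every $z$. Therefore

$$\int\psi\,d\hat W_n=\frac1{n-q}\sum_{k>q}g(\hat Y_k),\qquad\int\psi\,dW=Eg(Y).$$

The left side of (4) is consequently $|\int\psi\,d(\hat W_n-W-F_n+F)|$. All four distributions have finite means, so a second integration by parts bounds this by $\operatorname{Lip}(\psi)\Delta_n$. The last assertion is the case $g(z)=z$. □

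3.4. Under the assumptions of Theorem 2 we have $\gamma>1/2$.

PROOF OF THEOREM 2. (i) For $\varepsilon>0$,

$$P\Big(\max_{i\le n}|Y_i-h|>\varepsilon n^{1/2}\Big)\le\varepsilon^{-2}E\big((Y-h)^2;\,|Y-h|>\varepsilon n^{1/2}\big).$$

Hence $R_n=o_P(n^{1/2})$, and (3) gives $n^{1/2}\Delta_n\to_P0$, with the stated uniformity. This proves the first two limits in (5).

Along a family $f_\theta\propto fe^{\theta v}$ with $v$ bounded, $\log(f_\theta/f)\to0$ uniformly on $\{f>0\}$ as $\theta\to0$. Uniform integrability therefore holds along the family, and the variances converge to $\sigma^2$. Lindeberg's theorem gives regularity.

For the third limit assume $h=0$. Let $g_n(z)=z^2$ for $|z|\le n^{1/2}$, continued linearly with continuous derivative. Then $\operatorname{Lip}(g_n-g_n')\le2n^{1/2}+2$. By (7), with probability tending to one all $Y_i$ and all $\hat Y_k$ with $k>q$ lie in $[-n^{1/2},n^{1/2}]$. So (4) gives

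$$\frac1{n-q}\sum_{k>q}\hat Y_k^2=\frac1n\sum_{i=1}^n(Y_i^2-2Y_i)+Eg_n'(Y)+o_P(1).$$

By dominated convergence $Eg_n'(Y)\to2EY=0$. The right side therefore tends to $\sigma^2$ in probability, while $\hat h_n\to_P0$.

(ii) We may assume $\sigma^2>0$. Let $v_b(z)=\max\{-b,\min\{z,b\}\}$ and $f_\theta=fe^{\theta v_b(Y)}/Z_\theta$, where $Z_\theta$ normalizes the density. For $|\theta|<1$,

$$-\log f_\theta=Y-\theta v_b(Y)+\log Z_\theta$$

is a continuous, strictly increasing function of $Y$. Thus $f_\theta$ has the same level sets as $f$ and belongs to $\mathscr F_m$. At $\theta=0$ the derivative of $h(f_\theta)$ is $\operatorname{Cov}(Y,v_b(Y))$, and the Fisher information is $\operatorname{Var}v_b(Y)$, which is positive for large $b$.

Both $v_b(z)$ and $z-v_b(z)$ are nondecreasing, so $\operatorname{Cov}(Y,v_b(Y))\ge\operatorname{Var}v_b(Y)$. The Cramér–Rao bound in this family is therefore at least $\operatorname{Var}v_b(Y)$. With $Y'$ an independent copy of $Y$,

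$$\operatorname{Var}v_b(Y)=\tfrac12E\big(v_b(Y)-v_b(Y')\big)^2\uparrow\sigma^2\qquad(b\to\infty).$$

Let $\chi$ be the characteristic function of the limit law of a regular estimator. By Hájek's convolution theorem [van der Vaart (1998), Theorem 8.8], $\chi(t)e^{st^2/2}$ is a characteristic function for every $0\le s<\sigma^2$. If $\sigma^2<\infty$, let $s\uparrow\sigma^2$. If $\sigma^2=\infty$, we obtain $\chi(t)=0$ for all $t\ne0$, which is impossible.

(iii) The classes $\mathscr F_m$ increase with $m$, so (3) applies for large $n$. Now $qR_n=O_P(n^{1/p}\log n)=o_P(n^{1/2})$, and $m^{2+2a}$ is of the order of a power of $\log n$. Thus $n^{1/2}\Delta_n\to_P0$, and (5) follows as in (i). □

3.5. The lower bound combines two known devices. One is the removal of disjoint caps from a ball, familiar from the estimation of convex sets and of log-concave densities [see Kim and Samworth (2016)]. The other is moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016).

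Let $\phi(x)=-x\log x$. The error of best uniform approximation of $\phi$ on $[0,1]$ by polynomials of degree $L$ is at least $cL^{-2}$ [Timan (1963), Section 7.5.4; see also Wu and Yang (2016)]. For large $L$ the same holds for

$$\eta(\theta)=\phi(\theta/2)+\phi(1-\theta/2),\qquad0\le\theta\le1.$$

Indeed, $\phi(\theta/2)-\phi(\theta)/2$ is linear, and the Taylor series of $\phi(1-\theta/2)$ converges geometrically on $[0,1]$. By the Hahn–Banach and Riesz theorems there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $L$ and

$$\int\eta\,d\pi_1-\int\eta\,d\pi_0\ge cL^{-2}.\tag{11}$$

PROOF OF THEOREM 3. By a cap we mean the intersection of $B_d$ with an open half-space. A cap of volume $|B_d|/n$ has angular radius of order $n^{-1/(d+1)}$. We can therefore choose disjoint caps $K_1,\dots,K_{2J}$ of this volume, with $J$ of order $n^{(d-1)/(d+1)}$.

For $\theta\in[0,1]^J$ let $g_\theta$ equal $\theta_j/2$ on $K_{2j-1}$, $1-\theta_j/2$ on $K_{2j}$, 1 on the rest of $B_d$, and 0 elsewhere. Its integral $Z=|B_d|(1-J/n)$ does not depend on $\theta$. Each nonempty level set is the intersection of $B_d$ with closed half-spaces. Hence $f_\theta=g_\theta/Z$ belongs to $\mathscr Q$ for large $n$, and

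$$h(f_\theta)=\log Z+\frac{|B_d|}{nZ}\sum_{j=1}^J\eta(\theta_j).$$

Take $L=\lceil\log n\rceil$ and give $\theta$ the prior $\pi_0^{\otimes J}$ or $\pi_1^{\otimes J}$. By (11) the two prior means of $h(f_\theta)$ differ by some $\delta_n\ge cJ/(nL^2)$. The prior standard deviations are $O(J^{1/2}/n)=o(\delta_n)$.

Let $n_j=N(K_{2j-1}\cup K_{2j})$. The likelihood is a product over $j$ of polynomials in $\theta_j$ of degree $n_j$. The two marginal densities of the sample therefore coincide on $\{\max_jn_j\le L\}$. Each pair of caps has probability at most $2/n$, so for every $\theta$,

$$P_\theta\Big(\max_jn_j>L\Big)\le J\,\frac{2^{L+1}}{(L+1)!}\to0 .$$

The total variation distance between the two marginal laws thus tends to zero. Consider the test that compares $T_n$ with the midpoint of the two prior means. Its two error probabilities have sum at least $1-o(1)$. By Chebyshev's inequality it follows that

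$$\sup_\theta P_\theta\big(|T_n-h(f_\theta)|\ge\delta_n/4\big)\ge\tfrac12-o(1).\tag{12}$$

This proves the first assertion.

For the second, choose disjoint spherical discs of angular radius $k^{-2}$, $k\ge k_0$, with $k_0$ large. In the $k$th disc place $2J_k$ disjoint caps of volume $|B_d|/2^k$, where $J_k$ is of order $k^{-2(d-1)}2^{k(d-1)/(d+1)}$. Using all these pairs of caps as above, we obtain densities $f_\theta\in\mathscr Q$ indexed by the compact space $\Theta=\prod_k[0,1]^{J_k}$. The normalizing constant is again independent of $\theta$. Both $f_\theta(x)$ and $h(f_\theta)$ are continuous in $\theta$.

Suppose that $n^\rho(T_n-h(f_\theta))$ is bounded in probability for every $\theta$. Then $\Theta$ is the union of the sets

$$\Theta_b=\big\{\theta:P_\theta\big(|T_n-h(f_\theta)|>bn^{-\rho}\big)\le\tfrac14\text{ for all }n\big\},\qquad b\in\mathbb N,$$

which are closed by Fatou's lemma. By Baire's theorem some $\Theta_b$ contains a basic open set. For all large $k$ we can therefore vary the $k$th block of $\theta$ freely, with the other blocks fixed, without leaving $\Theta_b$.

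The argument for (12) applies to this block with $n=2^k$ and $J=J_k$. It gives $\delta_n\ge cn^{-2/(d+1)}(\log n)^{-2d}$, which exceeds $4bn^{-\rho}$ for large $k$. This contradicts the definition of $\Theta_b$. □

**4. Comparisons and extensions.**

4.1. Under the assumptions of Theorem 2(i), (4) shows that the same numbers $\hat Y_k$ serve for all functionals $\int f\,g(-\log f)$ with $g'$ bounded and Lipschitz. The estimators are asymptotically linear with influence function $(g-g')(Y)-E(g-g')(Y)$. The remainder is uniform over $g$ with $\operatorname{Lip}(g-g')\le1$.

There is also a functional limit theorem. If $\int\{F(1-F)\}^{1/2}dy<\infty$, then $n^{1/2}(F_n-F)$ converges in $L^1(\mathbb R)$ to $\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge [del Barrio, Giné and Matrán (1999)]. Since $n^{1/2}\Delta_n\to_P0$, we then have

$$n^{1/2}(\hat W_n-W)\to_{\mathscr D}\mathbb B\circ F\quad\text{in }L^1(\mathbb R).$$

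This is a counterpart, for the Legendre transform, of Grübel's theorem on the empirical concentration function. The norm is an integral norm instead of the supremum norm. In exchange, all levels are covered, and symmetry, differentiability and strict monotonicity are not needed.

4.2. For log-concave densities in a fixed dimension, $Y-h$ has uniformly exponential tails [Bobkov and Madiman (2011)]. The expansion $\hat h_n=\bar Y_n+o_P(n^{-1/2})$ is therefore uniform over all log-concave densities on the line or in the plane.

The marginals $f_1,f_2$ of a bivariate log-concave density are log-concave. Adding their estimated entropies and subtracting that of $f$ gives an estimator of mutual information. It is asymptotically linear, uniformly over this class, with the centred version of $\log\{f/(f_1f_2)\}$ as influence function.

For $d\ge4$ the exponent in (6) is that of the discrepancy of convex sets. Kur, Dagan and Rakhlin (2019) used this discrepancy, level set by level set, to analyse the log-concave maximum likelihood estimator. A discrepancy bound alone cannot give a remainder smaller than $n^{-1/2}$, which is why Proposition 9 is needed for efficiency.

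4.3. For $d=m=1$ all $V_k$ can be found from the ordered sample in $O(n^2)$ steps. For $d=2$ and $m=1$, smallest convex hulls of $k$ points can be found in polynomial time [Eppstein, Overmars, Rote and Woeginger (1992)].

We have not tried to optimize the powers of $m$ and $\log n$ in (3), and we make no claim when (1) fails. For general convex level sets in dimension three, (6) determines the rate only up to logarithms. Whether some estimator is efficient at every unimodal density with $\sigma^2<\infty$ in that dimension remains open.
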